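\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Gap}{\operatorname{Gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Error bounds for trans-dimensional Markov chain Monte Carlo without between-model mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that the accuracy of a trans-dimensional MCMC run can be certified by the model switches that it contains. The assumptions are that the within-model kernels are strict $L^2$ contractions and that the initial law has a square-integrable density within one model. The between-model moves need only preserve the target.
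The first result is a closed-form, finite-sample bound on the error of the estimated Bayes factor between two models, in terms of the number of round trips between them. It requires nothing of the other models, and its exponential rate is the best possible.
The second result concerns finitely many models. Batch means intervals for posterior model probabilities are valid uniformly over all between-model moves, up to an error that vanishes as an observable effective number of switches grows. The error does not depend on the number of models, and the result extends to posterior expectations under a fourth moment condition.
For a given number of models, the same count certifies an estimate of the between-model spectral gap. For reversible chains it also certifies an estimate of the relaxation time, up to an additive within-model term.
As an application, explicit confidence intervals for Bayes factors, valid for every data set, are derived for a reversible jump sampler for probit regression.
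\end{abstract}

\section{Introduction} \label{sec:intro}

Let $\K$ be a countable set of models, where model $k$ has a standard Borel parameter space $\mathsf{Z}_k$. Put $\X_k=\{k\}\times\mathsf{Z}_k$ and $\X=\bigcup_k\X_k$. Let $\Pi$ be a probability measure on $\X$ with $\pi_k=\Pi(\X_k)>0$, and put $\Phi_k=\Pi(\cdot\mid\X_k)$. A trans-dimensional MCMC algorithm, such as reversible jump \citep{green}, simulates a Markov chain $X_t=(K_t,Z_t)$ whose Markov transition kernel (Mtk) $P$ satisfies $\Pi P=\Pi$. Visit frequencies are then used to estimate the posterior probabilities $\pi_k$ and the odds $\pi_a/\pi_b$. The latter are Bayes factors multiplied by known prior odds.

\citet{qin23} proved that, for finite $\K$, an irreducible chain of this type is geometrically ergodic if its within-model kernels are $L^2$ contractions. This gives a central limit theorem for each fixed sampler. As that paper points out, it does not tell the user whether the chain converges quickly. The rate bound involves the spectral gap of the between-model movements, which depends on the unknown $\pi_k$ and can be arbitrarily small. Estimating this gap is posed there as an open problem. The same kind of gap appears in the decomposition bounds of \citet{madras} and \citet{qin25}.

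The present article shows that valid error assessment needs no prior information about the between-model gap. Given control of the within-model kernels, the observed switches supply what is missing.

Existing finite-sample bounds for MCMC typically require a spectral gap for the whole chain \citep{lezaud,leon,paulin,fan}, or drift and minorization conditions \citep{latuszynski}. Regenerative intervals \citep{mykland,hobert} require a minorization and are justified asymptotically for a fixed chain. The fully empirical intervals of \citet{hsu} and \citet{wolfer} apply to finite Markov chains, whereas $(K_t)$ is usually not Markov. The recent bounds of \citet{micaletto} and \citet{lee} concern estimators built from a separate sample for each distribution. Closest in aim are \citet{cornish} and \citet{heck}, who derive error bars from switch counts by treating $(K_t)$ as if it were Markov. The results below make error bars of this kind rigorous and, for a pair of models, identify the exact worst-case correction.

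Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the error analysis. Section~\ref{sec:examples} proves optimality with a toy chain and treats probit regression. Section~\ref{sec:discussion} discusses limitations. The two main lemmas are proved in the appendices.

\subsection{Error bounds from model switches: An overview}

Two conditions are used. The first concerns a given model $k$, and the second concerns the start.

\begin{enumerate}
\item[(W)] There are $c_k\in(0,1)$, $\rho_k\in[0,1)$ and an Mtk $P_k$ on $\X_k$ with $\Phi_kP_k=\Phi_k$, such that $P(x,\cdot)\ge c_kP_k(x,\cdot)$ for $x\in\X_k$, and the norm of $P_k$ on the mean-zero functions in $L^2(\Phi_k)$ is at most $\rho_k$.
\item[(S)] The law $\mu$ of $X_0$ is concentrated on one model $a$, and $\df\mu/\df\Phi_a$ has $L^2(\Phi_a)$ norm at most $W<\infty$.
\end{enumerate}

Condition (W) is the within-model hypothesis of \citet{qin23} with $t_0=1$. By Lemma~2 of that paper, the norm condition holds for geometrically ergodic kernels that are reversible or are two-component Gibbs samplers. Define
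\[
\eta_k=\frac{c_k(1-\rho_k)}{1-c_k\rho_k}\in(0,1).
\]

Fix a model $b\ne a$. Let $T_0$ be the first time that the chain is in model $b$. Let $T_j$ be the first time after $T_{j-1}$ at which it is in $b$ and has visited $a$ since $T_{j-1}$. Call $[T_{j-1},T_j)$ the $j$th \emph{round trip}, and let $\tau_j^a$ and $\tau_j^b$ be the numbers of its iterations spent in $a$ and $b$. The log odds and their estimate after $R$ round trips are
\[
\theta=\log\frac{\pi_a}{\pi_b},\qquad \hat\theta_R=\log\frac{\tau_1^a+\dots+\tau_R^a}{\tau_1^b+\dots+\tau_R^b}.
\]

\begin{theorem} \label{thm:odds}
Assume (S), and assume (W) for the models $a$ and $b$, with $\eta_a,\eta_b\ge\eta>0$. For $\epsilon>0$, let $y(\epsilon)$ be the unique solution in $(1-\eta,1)$ of
\begin{equation} \label{eq:y}
\cosh(\epsilon/2)=\frac{\eta\sqrt y}{y-1+\eta}.
\end{equation}
Then, for every $R\ge1$,
\[
\Pr\big(T_R<\infty,\ |\hat\theta_R-\theta|\ge\epsilon\big)\le\frac{2W}{\sqrt\eta}\,y(\epsilon)^R .
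\]
\end{theorem}

The chain need not be reversible, irreducible or geometrically ergodic, and $\K$ may be infinite. For a confidence level $1-\delta$, put $L=\log\{2W/(\delta\sqrt\eta)\}$. If $e^{-L/R}>1-\eta$, inserting $y=e^{-L/R}$ in \eqref{eq:y} gives a half-width $\epsilon_R$, and
\begin{equation} \label{eq:width}
\epsilon_R\le6\sqrt{\frac{L}{\eta R}}\quad\text{if }R\ge\frac{2L}{\eta},\qquad\qquad \epsilon_R\sim2\sqrt{\frac{(2-\eta)L}{\eta R}}\quad\text{as }R\to\infty .
\end{equation}
Proposition~\ref{pro:sharp} shows that $y(\epsilon)$ is optimal for every $\epsilon$ and $\eta$.

The second theorem covers general posterior expectations, and its procedure uses no numerical bound on $\rho_k$. Let $\K$ be finite, and define the \emph{effective number of switches} by
\[
N_n=\min\Big\{\sum_{t=1}^n[\phi(K_t)-\phi(K_{t-1})]^2:\ \phi:\K\to\mathbb R,\ \osc\phi=1\Big\},
\]
where $\osc\phi=\max\phi-\min\phi$. With two models, $N_n$ is the number of switches. In general, place a unit resistor between two models for each observed switch between them. Then $N_n$ is the smallest effective conductance between two models in this network.

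For a function $f$ on $\X$, split $f(X_0),\dots,f(X_{n-1})$ into $B$ batches of equal length. Let $\bar f_n$ be the overall mean, and let $\hat\sigma^2(f)$ be $n/B$ times the sample variance of the batch means. The batch means interval is $I_n(f)=\bar f_n\pm t_*\hat\sigma(f)/\sqrt n$, where $t_*$ is the $1-\alpha/2$ quantile of the $t_{B-1}$ distribution. Let $Ef$ be the function that equals $\Phi_kf$ on $\X_k$, and put
\[
\Gamma(f)=\Pi[(f-Ef)^4]\big/\var_\Pi(f)^2 .
\]

\begin{theorem} \label{thm:uniform}
Assume that $2\le|\K|<\infty$, that (S) holds, and that every model satisfies (W) with $c_k(1-\rho_k)\ge\lambda>0$. Fix $B\ge2$ and $\alpha\in(0,1)$. There is a constant $C$, depending only on $(\lambda,W,B,\alpha)$, such that
\[
\Pr\big(\Pi f\notin I_n(f),\ N_n\ge r\big)\le\alpha+C\Big(\frac1r+\frac{\Gamma(f)}n\Big)^{1/6}
\]
for every non-constant $f\in L^4(\Pi)$, every multiple $n$ of $B$, and every $r\ge1$.
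\end{theorem}

If $f$ depends only on the model, then $\Gamma(f)=0$. One threshold $r$ therefore serves for all between-model moves, all prior model weights, all run lengths and any number of models. It also serves for each event about the model, however small its probability. Theorem~\ref{thm:rate} uses the same count to certify estimates of the convergence rate.

\section{Preliminaries} \label{sec:prelim}

For a probability measure $\omega$, write $\omega f=\int f\,\df\omega$. The inner product and norm of $L^2(\omega)$ are $\langle\cdot,\cdot\rangle_\omega$ and $\|\cdot\|_\omega$, and $L^2_0(\omega)$ is the subspace of mean-zero functions. The norm of $L^p(\Pi)$ is $\|\cdot\|_p$. The symbols $\E_x$ and $\E_\Pi$ refer to the chain started at $x$ and from $\Pi$, while $\E$ and $\Pr$ refer to the chain started from $\mu$. The Dirichlet form is
\[
\Dir(g)=\langle g,g-Pg\rangle_\Pi=\tfrac12\E_\Pi[g(X_1)-g(X_0)]^2 .
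\]
For reversible $P$, the spectral gap is $\Gap(P)=\inf_g\Dir(g)/\var_\Pi(g)$. Functions on $\K$ are also regarded as functions on $\X$. Under the assumptions of Theorem~\ref{thm:uniform}, keeping only the moves made by the $P_k$ gives
\begin{equation} \label{eq:local}
\Dir(g)\ge\lambda\|g-Eg\|_2^2 .
\end{equation}

For $\J\subset\K$, the \emph{trace} on $\J$ is obtained by deleting all iterations with $K_t\notin\J$. This is a standard device in the study of metastability \citep{beltran}. By Poincar\'e recurrence, the trace is well defined from $\Pi$-almost every point of $\X_\J=\bigcup_{k\in\J}\X_k$. Decomposing a stationary path at its last earlier visit to $\X_\J$ shows that the trace leaves $\Pi(\cdot\mid\X_\J)$ invariant. Its kernel dominates the restriction of $P$ to $\X_\J$, so it inherits (W) with the same constants.

In particular, when $\K$ is large or infinite, Theorem~\ref{thm:uniform} can be applied to the trace on a finite set $\J\ni a$ chosen in advance, for instance from a pilot run. The estimand is then the posterior mean of $f$ given that the model lies in $\J$.

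\section{Error Analysis} \label{sec:main}

\subsection{A single visit to a model} \label{ssec:visit}

In this subsection, $\K=\{a,b\}$. Put $q_a=\Phi_aP(\X_b)$ and $q_b=\Phi_bP(\X_a)$. Stationarity gives $\pi_aq_a=\pi_bq_b$, and this number is assumed positive. Let $\nu_b$ be the restriction of $\Phi_aP/q_a$ to $\X_b$. It is the stationary law of the point at which model $b$ is entered. Define $\nu_a$ in the same way. By stationarity,
\begin{equation} \label{eq:flow}
\Phi_aP=\Phi_a-q_a\nu_a+q_a\nu_b .
\end{equation}

Let $\xi$ be zero with probability $1-\eta$, and exponential with mean $1/\eta$ otherwise. It has mean one and variance $(2-\eta)/\eta$. Its moment generating function is
\[
M_\eta(s)=1+s+\frac{s^2}{\eta-s},\qquad s<\eta ,
\]
which is non-increasing in $\eta$. The key lemma compares a visit to model $a$ with $\xi$.

\begin{lemma} \label{lem:visit}
Assume (W) for model $a$, and let $\tau$ be the first time that the chain is in $\X_b$. Then $\tau$ is almost surely finite from $\Phi_a$-almost every point, and the following hold.
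\begin{enumerate}
\item[(i)] For $s<\eta_a$, the formula $A^a_sg(x)=\E_x[(1-sq_a)^{-\tau}g(X_\tau)]$ defines an operator from $L^2(\nu_b)$ to $L^2(\nu_a)$ whose norm is at most $M_{\eta_a}(s)$.
\item[(ii)] Under (S), the law of $X_\tau$ has a density with respect to $\nu_b$ whose $L^2(\nu_b)$ norm is at most $W/\sqrt{\eta_a}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:visit}. The idea of bounding a tilted operator by that of an extremal chain comes from \citet{leon}; see also \citet{fan}. Those works bound one step of the chain in $L^2(\Pi)$. Here an entire visit is bounded in the norms of the entrance laws, and this is what removes the between-model gap.

\subsection{Posterior odds}

Return to a general $\K$, and let $q_a$ and $q_b$ refer to the trace on $\{a,b\}$. The visit lengths may be dependent, but their exponential moments are dominated by those of independent copies of $\xi$.

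\begin{proposition} \label{pro:mgf}
Under the assumptions of Theorem~\ref{thm:odds}, suppose that $q_a>0$. Then every $T_R$ is almost surely finite, and for $s,s'<\eta$,
\[
\E\exp\Big(sq_a\sum_{j=1}^R\tau^a_j+s'q_b\sum_{j=1}^R\tau^b_j\Big)\le\frac W{\sqrt\eta}\,M_\eta(s)^RM_\eta(s')^R .
\]
\end{proposition}

\begin{proof}
Passing to the trace changes neither $\theta$ nor the visit lengths. Lemma~\ref{lem:visit} applies to both models and gives finiteness. Let $\mu'$ be the law of $X_{T_0}$. By the strong Markov property and the inequality $e^x\le(1-x)^{-1}$ for $x<1$, the expectation is at most $\mu'[(A^b_{s'}A^a_s)^R1]$. Apply the Cauchy--Schwarz inequality in $L^2(\nu_b)$ and both parts of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:odds}]
If $q_a=0$, model $b$ is almost surely never visited. Assume that $q_a>0$, and put $p=1-\eta$. Since $\pi_a/\pi_b=q_b/q_a$, the event $\hat\theta_R-\theta\ge\epsilon$ is the event $q_a\sum_j\tau_j^a\ge e^\epsilon q_b\sum_j\tau_j^b$. By Proposition~\ref{pro:mgf} and Markov's inequality, its probability is at most $W\eta^{-1/2}G(x)^R$ for every $x\in[0,1)$, where
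\[
G(x)=M_\eta(\eta x)M_\eta(-e^\epsilon\eta x)=\frac{(1-px)(1+pe^\epsilon x)}{(1-x)(1+e^\epsilon x)} .
\]
Note that $G(0)=1$, $G'(0)<0$, $G(1-)=\infty$ and $G>p$. Hence $G$ has an interior minimum, with value $y\in(p,1)$. The equation $G(x)=y$ reads
\[
(1-y)-(e^\epsilon-1)(y-p)x+e^\epsilon(y-p^2)x^2=0,
\]
and it has a double root at the minimizer. Its discriminant therefore vanishes:
\begin{equation} \label{eq:disc}
\sinh^2(\epsilon/2)\,(y-p)^2=(1-y)(y-p^2)=\eta^2y-(y-p)^2 .
\end{equation}
This is \eqref{eq:y}. The solution is unique because the right side of \eqref{eq:y} is strictly decreasing on $(p,1)$. The other tail is bounded by exchanging $s$ and $s'$.
\end{proof}

Both statements in \eqref{eq:width} follow from \eqref{eq:disc}. For the first, use $\epsilon\le2\sinh(\epsilon/2)$, $1-y\le L/R\le\eta/2$ and $y-p^2\le2\eta$.

\begin{remark} \label{rem:anytime}
Suppose that every model satisfies (W), and choose weights $w_b>0$ with sum at most one. For model $b$ and $R$ round trips, replace $\delta$ by $\delta w_b/\{R(R+1)\}$. By a union bound, all the resulting intervals hold simultaneously with probability at least $1-\delta$. The run may then be stopped by any rule, and the models to be reported may be chosen after seeing the output.
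\end{remark}

\subsection{Posterior expectations} \label{ssec:uniform}

Adopt the assumptions of Theorem~\ref{thm:uniform}. The symbol $\lesssim$ denotes an inequality up to a factor that depends only on $(\lambda,W,B)$. The population counterpart of $N_n/n$ is
\[
1/T=\min\{2\Dir(\phi):\ \phi:\K\to\mathbb R,\ \osc\phi=1\}.
\]
Taking $\phi$ to be the indicator of a model shows that $T\ge1$ and $1/\pi_k\le2T$. When $T<\infty$, let $\sigma^2(f)=\lim_nn\var_\Pi(\bar f_n)$, and let $Y\in\mathbb R^B$ be the vector of batch means of $(n/B)^{1/2}(f-\Pi f)/\sigma(f)$.

\begin{lemma} \label{lem:gauss}
Suppose that $T<\infty$.
\begin{enumerate}
\item[(i)] For non-constant $f\in L^4(\Pi)$, the limit $\sigma^2(f)$ exists and is positive. The Prokhorov distance between the law of $Y$ and $\mathrm N(0,I_B)$ is $\lesssim\{(T+\Gamma(f))/n\}^{1/6}$.
\item[(ii)] Let $\psi:\K^2\to[0,2T]$ satisfy $\E_\Pi\psi(K_0,K_1)=1$, and put $\bar\psi_n=n^{-1}\sum_{t=1}^n\psi(K_{t-1},K_t)$. Then $|\E\bar\psi_n-1|\lesssim T/n$, and $\Pr(|\bar\psi_n-1|>x)\lesssim x^{-2}(T/n)^{1/2}$ for $x\in(0,1)$.
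\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gauss}. It uses the martingale approximation of \citet{gordin} and a Skorokhod embedding. The main point is that one time scale, $T$, controls the relative error for all functions of the model.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If $T=\infty$, then $N_n=0$ almost surely, because $\mu\ll\Pi$. Assume that $T<\infty$. Let $\phi$ attain the minimum that defines $T$. Lemma~\ref{lem:gauss}(ii) with $\psi(k,l)=T[\phi(l)-\phi(k)]^2$ gives
\begin{equation} \label{eq:count}
\Pr(N_n\ge r)\le\E N_n/r\le(n/T+C_0)/r,\qquad C_0\lesssim1 .
\end{equation}

For $z\in\mathbb R^B$ with mean $\bar z$ and sample standard deviation $s(z)$, put $F(z)=\sqrt B|\bar z|-t_*s(z)$. The interval misses $\Pi f$ exactly when $F(Y)>0$. The function $F$ is $(1+t_*)$-Lipschitz. If $Z\sim\mathrm N(0,I_B)$, then $\Pr(F(Z)>0)=\alpha$. Moreover, $F(Z)$ has a density bounded by one, since $\bar Z$ and $s(Z)$ are independent. Lemma~\ref{lem:gauss}(i) thus gives
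\begin{equation} \label{eq:coverage}
\big|\Pr(\Pi f\notin I_n(f))-\alpha\big|\lesssim(1+t_*)\{(T+\Gamma(f))/n\}^{1/6}.
\end{equation}
If $n/T\le\alpha r$, the theorem follows from \eqref{eq:count}. Otherwise $T/n<1/(\alpha r)$, and it follows from \eqref{eq:coverage}.
\end{proof}

For a fixed chain, the convergence of the coverage to $1-\alpha$ is classical \citep{glynn}. Inequality \eqref{eq:coverage} makes it uniform, and \eqref{eq:count} lets the observable $N_n$ stand in for the unknown $n/T$.

\subsection{Estimating the convergence rate}

With $\phi$ ranging over the non-constant functions on $\K$, put
\[
\gamma=\min_\phi\frac{\Dir(\phi)}{\var_\Pi(\phi)},\qquad \Lambda=\max_\phi\frac{\sigma^2(\phi)}{\var_\Pi(\phi)} .
\]
When the between-model kernel $\bar P(k,\{l\})=\Phi_kP(\X_l)$ is reversible, $\gamma$ is $\Gap(\bar P)$, which is one of the gaps that \citet{qin23} asks to estimate. Define $\hat\gamma$ and $\hat\Lambda$ by replacing $\Dir(\phi)$ with $(2n)^{-1}\sum_{t=1}^n[\phi(K_t)-\phi(K_{t-1})]^2$, replacing $\sigma^2$ with $\hat\sigma^2$, and computing variances under the empirical law of $K_0,\dots,K_{n-1}$. Both estimates solve generalized eigenvalue problems of size $|\K|-1$.

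\begin{theorem} \label{thm:rate}
Assume the conditions of Theorem~\ref{thm:uniform} on the chain, and let $T<\infty$. For each $\epsilon\in(0,1)$ there are $B$ and $r$, depending only on $(\epsilon,\lambda,W,|\K|)$, such that for every multiple $n$ of $B$,
\[
\Pr\big(N_n\ge r,\ \max\{|\hat\gamma/\gamma-1|,|\hat\Lambda/\Lambda-1|\}>\epsilon\big)\le\epsilon .
\]
If $P$ is reversible, then moreover
\[
\frac{1+\Lambda}2\le\frac1{\Gap(P)}\le\frac{1+\Lambda}2+\frac1\lambda .
\]
\end{theorem}

\begin{proof}
Let $m=|\K|$. The forms $\Dir$ and $\sigma^2$ are positive definite on functions on $\K$ modulo constants. Take an orthonormal basis $(\phi_i)$ for one of them. By polarization, an estimated form with relative error at most $x/m$ at the non-zero vectors $\phi_i\pm\phi_j$, $i\le j$, has relative error at most $x$ everywhere. There are at most $m^2$ such vectors. Also, if all empirical model frequencies have relative error at most $x$, so do all empirical variances, because a variance is a minimum of weighted sums of squares.

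Apply Lemma~\ref{lem:gauss}(ii) to $\psi(k,l)=\mathbf 1\{k=k_0\}/\pi_{k_0}$ and to $\psi(k,l)=[\phi(l)-\phi(k)]^2/\{2\Dir(\phi)\}$. Both are bounded by $2T$. It follows that the relative errors of each frequency and of each estimate of $\Dir(\phi)$ tend to zero in probability, uniformly, as $T/n\to0$. By Lemma~\ref{lem:gauss}(i), the law of $\hat\sigma^2(\phi)/\sigma^2(\phi)$ tends uniformly to that of $\chi^2_{B-1}/(B-1)$.

One can therefore choose first $B$ and then $x_0\ge2$ so that the first assertion holds whenever $n/T\ge x_0$. If $n/T<x_0$, it follows from \eqref{eq:count} with $r=(x_0+C_0)/\epsilon$.

Let $P$ be reversible, and let $\mathcal G$ be the inverse of $I-P$ on $L_0^2(\Pi)$. For centered $\phi$, $\sigma^2(\phi)=2\langle\phi,\mathcal G\phi\rangle_\Pi-\|\phi\|_2^2$. Thus $(1+\Lambda)/2=\max_\phi\langle\phi,\mathcal G\phi\rangle_\Pi/\|\phi\|_2^2$, which is at most $1/\Gap(P)$. For $g\in L^2_0(\Pi)$, the Cauchy--Schwarz inequality gives
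\[
\|Eg\|_2^4=\langle Eg,g\rangle_\Pi^2\le\langle Eg,\mathcal GEg\rangle_\Pi\,\Dir(g)\le\tfrac12(1+\Lambda)\|Eg\|_2^2\,\Dir(g).
\]
Together with \eqref{eq:local}, this yields $\|g\|_2^2\le\{(1+\Lambda)/2+1/\lambda\}\Dir(g)$.
\end{proof}

\section{Examples} \label{sec:examples}

\subsection{A toy chain}

Let $\K=\{a,b\}$ and $\mathsf Z_k=\{0,1\}$, and let $\Phi_k$ give mass $\beta_k$ to the point $1$. In model $k$, the chain draws a fresh point from $\Phi_k$ with probability $c_k$. Otherwise it stays put if $z=0$, and jumps to the point $1$ of the other model if $z=1$. Here $\rho_k=0$, $\eta_k=c_k$ and $q_k=(1-c_k)\beta_k$. The chain is reversible, with $\pi_a/\pi_b=q_b/q_a$.

If $n$ is fixed and $\beta_a=\beta_b\to0$, the chain started from $\Phi_a$ makes no switch with probability tending to one. Some condition on $N_n$ is therefore needed in Theorem~\ref{thm:uniform}.

The chain is also extremal for Theorem~\ref{thm:odds}. Let $\mathcal P_\eta$ be the class of two-model chains started from $\Phi_a$ that have $q_a>0$ and satisfy (W) with $\eta_a,\eta_b\ge\eta$.

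\begin{proposition} \label{pro:sharp}
Let $\eta\in(0,1)$ and $v=2(2-\eta)/\eta$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, $\displaystyle\lim_{R\to\infty}\Big[\sup_{\mathcal P_\eta}\Pr(|\hat\theta_R-\theta|\ge\epsilon)\Big]^{1/R}=y(\epsilon)$.
\item[(ii)] For any estimators $\tilde\theta_R$ based on $(\tau_j^a,\tau_j^b)_{j\le R}$, and every $x>0$,
\[
\liminf_{R\to\infty}\,\sup_{\mathcal P_\eta}\Pr\big(|\tilde\theta_R-\theta|>x\sqrt{v/R}\big)\ge\Pr(|\mathrm N(0,1)|>x).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Every visit of the toy chain after time $T_0$ starts at the point $1$, so the visit lengths are independent. Drop the index $k$. From the point $1$, the chain leaves the model with probability $1-c$. Otherwise it returns to $1$ after a time whose law is within $2\beta$, in total variation, of the geometric law $\mathrm{Geo}(c\beta)$ on $\{1,2,\dots\}$. A geometric sum of geometric variables is geometric. Hence the visit length minus one is within $O(\beta)$ of $(1-c)\delta_0+c\,\mathrm{Geo}(cq)$.

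Let $\xi(c,u)$ be zero with probability $1-c$, and exponential with mean $u/c$ otherwise. Choose $\beta_k$ so that $q_k=\zeta/u_k$, which gives $\theta=\log(u_a/u_b)$. As $\zeta\to0$, the total variation distance between $\tau^k_j$ and $1+\lceil\xi(c_k,u_k)/\zeta\rceil$ tends to zero, uniformly for $(c_k,u_k)$ in compact subsets of $(0,1)\times(0,\infty)$.

For (i), take $c_k=\eta$ and $u_k=1$, and let $\zeta\to0$. The supremum is then at least $\Pr\{\sum_{j\le R}(\xi_j-e^\epsilon\xi_j')>0\}$, where the $\xi_j$ and $\xi'_j$ are independent copies of $\xi$. By Cram\'er's theorem, the $R$th root of this probability tends to $\min_xG(x)=y(\epsilon)$. Theorem~\ref{thm:odds} gives the matching upper bound.

For (ii), fix $c\in(\eta,1)$, and let both pairs $(c_k,u_k)$ range over a small compact neighborhood of $(c,1)$. Choose $\zeta=\zeta_R$ so that the total variation error for all $2R$ lengths is at most $1/R$ there. Up to this error, $\tilde\theta_R$ is an estimator based on $R$ copies each of $\xi(c_a,u_a)$ and $\xi(c_b,u_b)$.

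The laws of $\xi(c,u)$ form a regular exponential family with sufficient statistic $(\mathbf 1\{\xi>0\},\xi)$. The sample mean is thus efficient for $u$, and the information bound for $\theta$ is $v'=2(2-c)/c$. By the local asymptotic minimax theorem \citep[Theorem~8.11]{vaart}, the limiting maximal risk over the neighborhood, for a bowl-shaped loss of $\sqrt R(\tilde\theta_R-\theta)$, is at least the mean loss under $\mathrm N(0,v')$. Use the loss $\mathbf 1\{|\cdot|>x\sqrt v\}$, and let $c\downarrow\eta$.
\end{proof}

At $\epsilon=x\sqrt{v/R}$, the bound of Theorem~\ref{thm:odds} tends to $2W\eta^{-1/2}e^{-x^2/2}$. By (ii), no estimator based on the visit lengths can reduce the variance factor $v$. A slowly switching two-state Markov chain has variance factor $2$, so the worst-case correction to the Markov approximation is $(2-\eta)/\eta$.

For a numerical comparison, take $\eta=1/2$, $W=2$, $\delta=0.05$ and $R=10^4$. The guaranteed half-width is $0.075$, while the normal approximation for the extremal chain gives $0.048$.

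\subsection{Bayesian probit regression with variable selection}

\subsubsection{The model and the algorithm}

Consider the example in Section~4.2 of \citet{qin23}, with $d$ candidate predictors. A model $k\in\{0,1\}^d$ selects $|k|$ of them, and $D_k$ denotes its design matrix, including the intercept. The coefficient vector $z$ has the prior $\mathrm N(0,s_0^2I)$. The responses are the signs of the entries of a latent vector $U\sim\mathrm N(D_kz,I)$.

With probability $c_k\in(0,1)$, the sampler makes one step $P_k$ of the algorithm of \citet{albert}. This step draws $U$ given $z$ and the data, and then draws
\[
z\sim\mathrm N(V_kD_k^\top U,V_k),\qquad V_k=(D_k^\top D_k+s_0^{-2}I)^{-1}.
\]
The remaining moves may be births, deaths or any others for which $\Pi P=\Pi$. Start the chain in a model $a$, with $z\sim\mathrm N(\hat z,V_a)$, where $\hat z$ is the mode of $\Phi_a$.

\subsubsection{Explicit confidence intervals}

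Let $\Theta_k$ be the largest eigenvalue of $s_0^2D_k^\top D_k$.

\begin{proposition}
For every data set, (W) and (S) hold with
\[
\eta_k=\frac{c_k}{1+(1-c_k)\Theta_k},\qquad W=\det(I+s_0^2D_a^\top D_a)^{1/4}.
\]
For $b\ne a$, $R\ge1$ and $\delta\in(0,1)$, put $\eta=\min\{\eta_a,\eta_b\}$ and
\[
L=\log\frac{2W R(R+1)(d+1)^{|b|+1}}{\delta\sqrt\eta}.
\]
With probability at least $1-\delta$, the bound $|\hat\theta_R-\log(\pi_a/\pi_b)|\le6\sqrt{L/(\eta R)}$ holds simultaneously for all $b\ne a$ and all numbers $R\ge2L/\eta$ of completed round trips.
\end{proposition}

Within-model rates of the kind used here are due to \citet{qinhobert} and \citet{ascolani}, and the Gaussian start follows \citet{dalalyan}. Short derivations are included for completeness.

\begin{proof}
Drop the index $k$. The posterior law of $U$ is $\mathrm N(0,\Sigma)$ restricted to an orthant, where $\Sigma=I+s_0^2DD^\top$. For bounded $f$, put $h(U)=\E[f(z)\mid U]$ and $w=\cov(z,f(z)\mid U)$. Then $\nabla h=Dw$ and $w^\top V^{-1}w\le\var(f\mid U)$. Moreover, $D^\top\Sigma D=s_0^2D^\top DV^{-1}\preceq\Theta V^{-1}$. The inequality of \citet{brascamp}, applied to a Gaussian law restricted to a convex set, gives
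\[
\var(h)\le\E[\nabla h^\top\Sigma\nabla h]\le\Theta\,\E\var(f\mid U)=\Theta\{\var(f)-\var(h)\}.
\]
The operator $P_k$ is positive semi-definite, and $\langle f,P_kf\rangle_{\Phi_k}=\var(h)$ for centered $f$. One may therefore take $\rho_k=\Theta_k/(1+\Theta_k)$, which gives the stated $\eta_k$.

The negative logarithm of the normal distribution function has second derivative in $[0,1]$. The Hessian of the negative log density of $\Phi_a$ thus lies between $s_0^{-2}I$ and $V_a^{-1}$. Taylor expansion at $\hat z$ gives $\df\mu/\df\Phi_a\le\det(s_0^2V_a^{-1})^{1/2}$. This also bounds the squared $L^2(\Phi_a)$ norm of the density.

Finally, apply \eqref{eq:width} and Remark~\ref{rem:anytime} with $w_b=(d+1)^{-|b|-1}$.
\end{proof}

Although there are $2^d$ models, the number of round trips needed to compare two sparse models depends on $d$ only through $\log d$.

\section{Discussion} \label{sec:discussion}

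The bounds above assess a run after the fact. They do not predict how long it will take to collect the switches, and they give no bound on the mass of unvisited models.

Theorem~\ref{thm:odds} needs numerical bounds on $W$ and on two within-model norms, and crude bounds give wide intervals. The intervals in Theorem~\ref{thm:uniform} use no such input, but the constant in that theorem has not been made explicit, and the exponent $1/6$ is not claimed to be optimal. If only a power $P_k^{t_0}$ is known to be a strict contraction, (W) can be secured by making $t_0$ steps in each within-model move. Extending the results to between-model proposals that are adapted during the run would be of interest.

\appendix

\section{Proof of Lemma~\ref{lem:visit}} \label{app:visit}

Drop the index $a$ from $\Phi$, $c$, $\rho$, $q$ and $\eta$. Put
\[
\ell=\frac{c(1-\rho)}{1-c},\qquad\beta=\frac q{1-c},\qquad\text{so that}\quad\eta=\frac\ell{1+\ell}.
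\]
On $\X_a$, write $P=cP_a+(1-c)S$, where $S$ is an Mtk from $\X_a$ to $\X$. By \eqref{eq:flow}, $\Phi S=\Phi-\beta\nu_a+\beta\nu_b$. Since this measure is non-negative, $\beta\le1$, and there is a probability measure $\nu'$ on $\X_a$ such that
\begin{equation} \label{eq:mix}
\Phi=\beta\nu_a+(1-\beta)\nu',\qquad\Phi S=\beta\nu_b+(1-\beta)\nu' .
\end{equation}
If $\beta=1$, take $\nu'=\Phi$.

\medskip\noindent\emph{Step 1: The killed chain.}
Let $P_{aa}$ be the restriction of $P$ to $\X_a$. Let $h\in L^2(\Phi)$ be real, with standard deviation $\varsigma$. The function
\[
\omega(x)=\tfrac12\{S(x,\X_b)+\beta\,(\df\nu_a/\df\Phi)(x)\}
\]
takes values in $[0,1]$ and has mean $\beta$. Put $J^2=\Phi(\omega h^2)$. Use (W) for the part $cP_a$, and $2h(x)h(x')\le h(x)^2+h(x')^2$ for the part $(1-c)S$. This gives
\[
\|h\|_\Phi^2-\langle h,P_{aa}h\rangle_\Phi\ge(1-c)(\ell\varsigma^2+J^2).
\]
Next, $\beta|\Phi h|=|\Phi(\omega h)-\cov_\Phi(\omega,h)|\le\sqrt\beta\,J+\sqrt{\beta(1-\beta)}\,\varsigma$. Hence
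\[
\beta\|h\|_\Phi^2\le(J+\sqrt{1-\beta}\,\varsigma)^2+\beta\varsigma^2\le(J+\varsigma)^2\le(J^2+\ell\varsigma^2)/\eta .
\]
It follows that $\langle h,P_{aa}h\rangle_\Phi\le(1-q\eta)\|h\|_\Phi^2$. Since $P_{aa}$ preserves positivity, its numerical radius on the complexified space is at most $1-q\eta$, and so is its spectral radius. In particular, $\tau$ is almost surely finite from $\Phi$-almost every point.

Fix $s<\eta$ and $g\in L^2(\nu_b)$ with $\|g\|_{\nu_b}=1$. The function $P(g\mathbf 1_{\X_b})$ belongs to $L^2(\Phi)$. Therefore the series
\[
h:=A^a_sg=\sum_{t\ge0}(1-sq)^{-t-1}P_{aa}^tP(g\mathbf 1_{\X_b})
\]
converges in $L^2(\Phi)$. By \eqref{eq:mix}, $h$ also belongs to $L^2(\nu_a)$ and $L^2(\nu')$.

\medskip\noindent\emph{Step 2: Constraints on the mean and the variance.}
Let $F$ equal $h$ on $\X_a$ and $g$ on $\X_b$. Conditioning on the first step gives
\begin{equation} \label{eq:first}
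(1-sq)h=cP_ah+(1-c)SF .
\end{equation}
Put $u=s\beta$, $\chi=1/(1-u)$ and $\kappa=1+\ell-u$. Since $u<\eta<\min\{1,\ell\}$, we have $\chi>0$ and $\kappa>1$. Write
\[
m=\Phi h,\qquad\bar h=\nu_ah,\qquad\bar g=\nu_bg,\qquad w=\nu'h .
\]
Integrating \eqref{eq:first} gives $(1-u)m=\Phi SF$. With \eqref{eq:mix}, this yields
\begin{equation} \label{eq:means}
m=\beta\bar h+(1-\beta)w=\chi\{\beta\bar g+(1-\beta)w\},\qquad\bar h=\bar g+sm .
\end{equation}
Center \eqref{eq:first}, and note that $\kappa=(1-sq-c\rho)/(1-c)$. By (W) and Jensen's inequality,
\begin{equation} \label{eq:vars}
\kappa^2\var_\Phi(h)\le\var_\Phi(SF)\le\var_{\Phi S}(F).
\end{equation}
By \eqref{eq:mix}, the two outer variances are
\begin{equation} \label{eq:total}
\begin{aligned}
\var_\Phi(h)&=\beta\var_{\nu_a}(h)+\beta(1-\beta)(\bar h-w)^2+(1-\beta)\var_{\nu'}(h),\\
\var_{\Phi S}(F)&=\beta\var_{\nu_b}(g)+\beta(1-\beta)(\bar g-w)^2+(1-\beta)\var_{\nu'}(h).
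\end{aligned}
\end{equation}
Because $\kappa>1$, the common last term can be discarded from \eqref{eq:vars}. Thus
\begin{equation} \label{eq:contract}
\kappa^2\{\var_{\nu_a}(h)+(1-\beta)(\bar h-w)^2\}\le\var_{\nu_b}(g)+(1-\beta)(\bar g-w)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Proof of (i).}
Let $\|\phi\|_{\nu_a}=1$ and $\bar\phi=\nu_a\phi$. Put
\[
H=\cov_{\nu_a}(\phi,h)+(1-\beta)(\bar\phi-w)(\bar h-w).
\]
The Cauchy--Schwarz inequality, \eqref{eq:contract} and the arithmetic-geometric mean inequality give
\begin{align*}
H&\le\frac1{2\kappa}\big\{\var_{\nu_a}(\phi)+(1-\beta)(\bar\phi-w)^2+\var_{\nu_b}(g)+(1-\beta)(\bar g-w)^2\big\}\\
&\le\frac1\kappa\big\{1-\beta\bar\phi\bar g-(1-\beta)[w(\bar\phi+\bar g)-w^2]\big\}.
\end{align*}
On the other hand, \eqref{eq:means} gives $(1-\beta)(\bar h-w)=\bar h-m=\bar g-(1-s)m$, so that
\begin{align*}
\langle\phi,h\rangle_{\nu_a}-H&=\bar\phi m+w\{\bar g-(1-s)m\}\\
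&=\chi\big\{\beta\bar\phi\bar g+(1-\beta)[w(\bar\phi+\bar g)-(1-s)w^2]\big\}.
\end{align*}
Put $d_0=\chi-1/\kappa=\chi\ell/\kappa$ and $d_1=\ell-s(1+\ell)$. Both are positive. Since $su=s^2\beta\ge0$, the number $d_0-s\chi=\chi(d_1+su)/\kappa$ is also positive. Add the last two displays, use $|\bar\phi|,|\bar g|\le1$, and maximize over $w$:
\begin{align*}
\langle\phi,h\rangle_{\nu_a}&\le\frac1\kappa+\beta d_0+(1-\beta)\{2d_0|w|-(d_0-s\chi)w^2\}\\
&\le\frac1\kappa+\beta d_0+\frac{(1-\beta)d_0^2}{d_0-s\chi}
=\chi+\frac{(1-\beta)\chi\ell s}{\ell-s\kappa}
=1+\frac{s(\ell-u)}{d_1+su}.
\end{align*}
The last equality uses $\ell-u\kappa=(1-u)(\ell-u)$ and $\ell-s\kappa=d_1+su$. Finally, $M_\eta(s)=1+s\ell/d_1$, and
\[
\frac{s\ell}{d_1}-\frac{s(\ell-u)}{d_1+su}=\frac{su(\ell-s)}{d_1(d_1+su)}\ge0 .
\]
This proves (i).

\medskip\noindent\emph{Step 4: Proof of (ii).}
Take $s=0$ and $\bar g=0$. Then $\kappa=1/(1-\eta)$, $\bar h=0$ and $m=(1-\beta)w$. By \eqref{eq:vars} and \eqref{eq:total}, $(\kappa^2-1)\var_\Phi(h)\le\beta$. By \eqref{eq:total} again, $\beta m^2\le(1-\beta)\var_\Phi(h)$. Hence
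\[
\|h\|_\Phi^2\le\var_\Phi(h)/\beta\le1/(\kappa^2-1).
\]
It follows that $|\E g(X_\tau)|=|\mu h|\le W(\kappa^2-1)^{-1/2}$ for every unit vector $g\in L^2_0(\nu_b)$. By duality, the law of $X_\tau$ has a density whose squared norm is at most
\[
1+\frac{W^2}{\kappa^2-1}\le\frac{W^2}{1-(1-\eta)^2}\le\frac{W^2}\eta ,
\]
where $W\ge1$ was used. \qed

\section{Proof of Lemma~\ref{lem:gauss}} \label{app:gauss}

\emph{Step 1: The Poisson equation.}
Let $g\in L_0^2(\Pi)$. Since $\Dir^{1/2}$ is a seminorm bounded by $\sqrt2\|\cdot\|_2$, \eqref{eq:local} and the definition of $T$ give
\begin{equation} \label{eq:basic}
\|g-Eg\|_2^2+\Dir(Eg)\lesssim\Dir(g),\qquad\|Eg\|_\infty^2\le\osc(Eg)^2\le2T\Dir(Eg)\lesssim T\Dir(g).
\end{equation}
For every $t$, the density of $\mu P^t$ has $L^2(\Pi)$ norm at most $W\pi_a^{-1/2}\le W\sqrt{2T}$. Splitting $g$ into $Eg$ and $g-Eg$ therefore gives
\begin{equation} \label{eq:size}
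\|g\|_2+\sup_t\E|g(X_t)|\lesssim\{T\Dir(g)\}^{1/2}.
\end{equation}
Since $\|(g+Pg)/2\|_2^2\le\|g\|_2^2-\Dir(g)/2$, the kernel $(I+P)/2$ is a strict contraction on $L_0^2(\Pi)$. By Riesz--Thorin interpolation, its powers also decay geometrically on the centered functions in $L^4(\Pi)$. So for $p\in\{2,4\}$ and $\psi\in L^p(\Pi)$, the equation $G-PG=\psi-\Pi\psi$ has a centered solution $G\in L^p(\Pi)$.

Put $[\psi]^2=T\|\psi\|_1^2+\|\psi\|_2^2$. By \eqref{eq:basic},
\[
\Dir(G)=\langle G,\psi\rangle_\Pi\le\|EG\|_\infty\|\psi\|_1+\|G-EG\|_2\|\psi\|_2\lesssim\Dir(G)^{1/2}[\psi],
\]
and so $\Dir(G)\lesssim[\psi]^2$. Moreover,
\begin{equation} \label{eq:mart}
\sum_{t=i}^{j-1}\{\psi(X_t)-\Pi\psi\}=G(X_i)-G(X_j)+\sum_{t=i+1}^j\{G(X_t)-PG(X_{t-1})\}.
\end{equation}
The last sum is a martingale whose increments have stationary variance at most $2\Dir(G)$. With \eqref{eq:size}, this yields, for all $i<j$,
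\begin{equation} \label{eq:sums}
\var_\Pi\Big(\sum_{t=0}^{j-1}\psi(X_t)\Big)\lesssim(j+T)[\psi]^2,\qquad\Big|\sum_{t=i}^{j-1}\{\E\psi(X_t)-\Pi\psi\}\Big|\lesssim\sqrt T\,[\psi].
\end{equation}

\medskip\noindent\emph{Step 2: A lower bound on the asymptotic variance.}
Assume that $\Pi f=0$, and let $g$ be the centered solution of $g-Pg=f$. Put $D_t=g(X_t)-Pg(X_{t-1})$. By \eqref{eq:mart}, $\sigma^2:=\sigma^2(f)=\E_\Pi D_1^2=2\Dir(g)-\|f\|_2^2$. Keeping only the within-model moves in $\E_\Pi D_1^2$ gives
\[
\sigma^2\ge\sum_k\pi_kc_k\big\{(1-\rho_k^2)\var_{\Phi_k}(g)+\|P_kg-Pg\|_{\Phi_k}^2\big\}.
\]
On $\X_k$, we have $f=(g-P_kg)+(P_kg-Pg)$ and $\|g-P_kg\|^2_{\Phi_k}\le4\var_{\Phi_k}(g)$. Hence
\begin{equation} \label{eq:sigma}
\|f\|_2^2+\Dir(g)\lesssim\sigma^2 .
\end{equation}
In particular, $\sigma>0$.

\medskip\noindent\emph{Step 3: Fourth moments.}
Let $w=g-Eg$. For real $x$ and $y$,
\[
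3x^4-4x^3y+y^4=(x-y)^2(3x^2+2xy+y^2)\ge\tfrac14(x|x|-y|y|)^2\ge\tfrac1{16}(x-y)^4 .
\]
Apply the first inequality to $(w(X_0),w(X_1))$ in stationarity, and then apply \eqref{eq:local} to $w|w|$. Apply the second inequality to the values of $w$ at two independent draws from $\Phi_k$, under which $w$ is centered. This gives
\[
\langle w^3,w-Pw\rangle_\Pi\ge\frac18\Dir(w|w|)\ge\frac\lambda8\sum_k\pi_k\var_{\Phi_k}(w|w|)\ge\frac\lambda{32}\|w\|_4^4 .
\]
By H\"older's inequality, $\|w\|_4\lesssim\|w-Pw\|_4\le\|f\|_4+\|Eg-PEg\|_4$.

Since $1/\pi_k\le2T$, we have $\|Ef\|_4^4\le2T\|f\|_2^4$. Thus \eqref{eq:sigma} gives $\|f\|_4^4\lesssim(T+\Gamma(f))\sigma^4$. By \eqref{eq:basic} and \eqref{eq:sigma},
\[
\|Eg-PEg\|_4^4\le\E_\Pi[Eg(X_1)-Eg(X_0)]^4\le2\osc(Eg)^2\,\Dir(Eg)\lesssim T\sigma^4 .
\]
Put $\Delta=(T+\Gamma(f))/n$ and $v(x)=\E_xD_1^2$. Because $D_1=g(X_1)-g(X_0)+f(X_0)$, the preceding bounds imply
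\begin{equation} \label{eq:fourth}
\E_\Pi D_1^4\lesssim n\Delta\sigma^4,\qquad[v]^2\le T\sigma^4+\E_\Pi D_1^4\lesssim n\Delta\sigma^4 .
\end{equation}
Assume from now on that $\Delta\le1$, since otherwise the Prokhorov bound is trivial.

\medskip\noindent\emph{Step 4: The stationary chain.}
Let $X_0\sim\Pi$, $S_t=\sum_{i<t}f(X_i)$ and $M_t=D_1+\dots+D_t$. Skorokhod's theorem represents a centered law as the law of a Brownian motion at a stopping time, possibly randomized. The mean of this time is the variance of the law, and its second moment is at most a universal multiple of the fourth moment of the law \citep[Theorem~A.1]{hall}.

Apply this successively to the law of $D_t$ given $X_{t-1}$. After each application, draw $X_t$ given $(X_{t-1},D_t)$ using independent randomness. This realizes the chain together with a Brownian motion $\mathbb B$ and stopping times $H_t$ such that $M_t=\mathbb B(H_t)$. Given the past, $H_t-H_{t-1}$ has mean $v(X_{t-1})$. By \eqref{eq:sums} and \eqref{eq:fourth}, for $t\le n$,
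\[
\E_\Pi(H_t-t\sigma^2)^2\lesssim n\E_\Pi D_1^4+n[v]^2\lesssim n^2\Delta\sigma^4 .
\]
The It\^o isometry gives $\E_\Pi[M_t-\mathbb B(t\sigma^2)]^2=\E_\Pi|H_t-t\sigma^2|$. Also, $S_t-M_t=g(X_0)-g(X_t)$ and $\|g\|_2^2\lesssim T\sigma^2$. Therefore
\[
\E_\Pi[S_t-\mathbb B(t\sigma^2)]^2\lesssim n\sigma^2\sqrt\Delta,\qquad t\le n .
\]
Apply Chebyshev's inequality at the batch boundaries, with threshold $\Delta^{1/6}\sigma\sqrt n$. This proves the Prokhorov bound for the stationary chain.

\medskip\noindent\emph{Step 5: The start $\mu$.}
Let $n_0=\lceil n\sqrt\Delta\,\rceil$, and let $U$ be uniform on $\{0,\dots,n_0-1\}$, independently of the chain. Apply the second bound in \eqref{eq:sums} to indicators. It shows that the total variation distance between the law of $X_U$ and $\Pi$ is $\lesssim T/n_0\le\sqrt\Delta$. The Prokhorov bound therefore holds for the shifted chain $(X_{U+t})_{t\ge0}$.

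It remains to bound the effect of the shift at a batch boundary $t$, which is
\[
S_{t+U}-S_t=M_{t+U}-M_t+g(X_t)-g(X_{t+U}).
\]
By \eqref{eq:sums} and \eqref{eq:fourth},
\[
\E(M_{t+U}-M_t)^2\le\sum_{i=t}^{t+n_0-1}\E v(X_i)\lesssim n_0\sigma^2+\sqrt T\,[v]\lesssim n\sigma^2\sqrt\Delta .
\]
By \eqref{eq:size} and \eqref{eq:sigma}, $\E|g(X_t)-g(X_{t+U})|\lesssim\sigma\sqrt{n\Delta}$. Hence $|S_{t+U}-S_t|$ exceeds $\Delta^{1/6}\sigma\sqrt n$ with probability $\lesssim\Delta^{1/6}$. This proves (i).

\medskip\noindent\emph{Step 6: Proof of (ii).}
The function $\psi_1(x)=\E_x\psi(K_0,K_1)$ satisfies $[\psi_1]^2\le3T$. The bound on $\E\bar\psi_n$ thus follows from \eqref{eq:sums}.

For the tail bound, assume that $\Delta:=T/n\le1$. The variables $\psi(K_{t-1},K_t)-\psi_1(X_{t-1})$ are martingale differences with stationary variance at most $2T$. With \eqref{eq:sums}, this gives $\var_\Pi(\bar\psi_n)\lesssim\Delta$. Now shift by $U$ as in Step~5. The shifted chain is within total variation $\lesssim\sqrt\Delta$ of the stationary one. Since $\psi\ge0$, the shift changes $n\bar\psi_n$ by at most the sum of $\psi$ over two fixed windows of length $n_0$. By \eqref{eq:sums}, this sum has expectation $\lesssim n_0+T\lesssim n\sqrt\Delta$. The inequalities of Chebyshev and Markov complete the proof. \qed

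\end{document}
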